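\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\dist}{\operatorname{dist}}
\title{Holding times in sampled-data stabilization:\\ total aliasing and half the Landau rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how long the input of a linear system in a Hilbert space can be held constant without losing stabilizability, when the sampling instants are fixed in advance but need not be equally spaced. We assume a high-frequency resolvent bound, which is necessary. Let $W$ be the supremum of the measures of the vertical sections of the unstable spectrum. Suppose that the system is completely stabilizable, or that it is stabilizable and its generator is normal or has nonpositive growth bound. Then it can be stabilized with all holding times close to any given $T<4\pi/W$. The limiting rate is half of Landau's rate for signal recovery. The constant is optimal: for a normal generator whose unstable spectrum contains a vertical segment of length $W$, and for each $T>4\pi/W$, some control operator makes the system null controllable and yet defeats every schedule with holding times at least $T$. The underlying criterion is that, for the systems above, a slight modulation of the clock repairs a sampling period unless a whole vertical line of frequencies is aliased. For arbitrary stabilizable systems with the resolvent bound, an explicit schedule with two holding times, independent of the system, works whenever $T<2\pi/W$.
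\end{abstract}

{\bf Keywords.} stabilizability, sampled-data control, pathological sampling, weak observability inequalities, Landau rate

\vskip 5pt
{\bf AMS subject classifications.} 93C57, 93D15, 93C25, 94A20

\section{Introduction}

\subsection{Notation}
All Hilbert spaces are complex, and $\N=\{0,1,2,\dots\}$. The Lebesgue measure of $K\subset\R$ is $|K|$, the fractional part of $t$ is $\{t\}$, and $\mathcal S$ is the scalar Schwartz class on $\R$. The Fourier transform is $\hat g(\xi)=\int e^{-i\xi t}g(t)dt$. For a bounded function $g$ from $\R$ to a Hilbert space, the spectrum $\spec g$ is the support of $\hat g$. If $\spec g\subset[-R,R]$, then $g$ is entire and satisfies Bernstein's inequality $\|g'\|_\infty\le R\|g\|_\infty$. A function vanishes to order $n$ at a point if its derivatives of orders $0,\dots,n-1$ vanish there. The positive constants $c$ and $C$ may change from line to line.

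\subsection{Stabilizability, schedules, and aliasing}
Let $A$ generate a $C_0$-semigroup $S(\cdot)$ on a Hilbert space $Y$. Fix $M\ge1$ and $\omega>0$ with $\|S(t)\|\le Me^{\omega t}$. We study
\begin{equation}\label{sys}
y'(t)=Ay(t)+Bu(t),\qquad t>0,
\end{equation}
with $u(t)$ in a Hilbert space $U$. The operator $B$ is admissible \cite{TW}: $B^*\in\mathcal L(D(A^*);U)$ and $\int_0^1\|B^*S(t)^*\varphi\|^2dt\le C\|\varphi\|^2$ on $D(A^*)$. Every bounded $B$ is admissible.

We call \eqref{sys} \emph{stabilizable} if, for some $\alpha>0$, there is a constant $C_\alpha$ such that
\begin{equation}\label{wo}
\|S(t)^*\varphi\|^2\le C_\alpha\Big(\int_0^t\|B^*S(s)^*\varphi\|^2ds+e^{-2\alpha t}\|\varphi\|^2\Big),\qquad t>0,\ \varphi\in D(A^*).
\end{equation}
We call it \emph{completely stabilizable} if this holds for every $\alpha>0$. These are the dual forms of the usual notions \cite{TWX,LWXY}. A null controllable system is completely stabilizable.

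\begin{definition}
A \emph{schedule} is a sequence $\Lambda=(t_k)_{k\in\N}$ with $t_0=0$ whose \emph{holding times} $t_{k+1}-t_k$ lie in a compact subset of $(0,\infty)$. The system \eqref{sys} is \textbf{(DC)}$_\Lambda$-stabilizable if there are a bounded sequence $(F_k)$ in $\mathcal L(Y;U)$ and constants $C,\alpha>0$ such that, under the feedback
\[
u(t)=F_ky(t_k),\qquad t_k\le t<t_{k+1},
\]
every solution starting at any $t_j$ satisfies $\|y(t)\|\le Ce^{-\alpha(t-t_j)}\|y(t_j)\|$ for $t\ge t_j$.
\end{definition}

With $t_k=kT$ and constant $F_k$, this is the \textbf{(DC)}$_T$-stabilizability of Liu, Wang and Yu \cite{LWY}. By Proposition \ref{nec} below, no schedule works unless the following holds.
\begin{itemize}
\item[\bf(H)] For some $R>0$, the resolvent $(\lambda-A)^{-1}$ exists and is uniformly bounded on $\{\operatorname{Re}\lambda\ge0,\ |\operatorname{Im}\lambda|\ge R\}$.
\end{itemize}
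Bounded operators and generators of analytic semigroups satisfy (H). We write
\[
\Sigma_a:=\{\xi\in\R:a+i\xi\in\sigma(A)\},\qquad W:=\sup_{a\ge0}|\Sigma_a|,
\]
and we read $1/W$ as $+\infty$ when $W=0$.

\begin{definition}
A number $T>0$ is \emph{totally aliased} if there is an $a\ge0$ such that every coset $\xi+\frac{2\pi}T\Z$, $\xi\in\R$, contains at least two points of $\Sigma_a$. It is \emph{strictly totally aliased} if these points can be taken in the interior of $\Sigma_a$.
\end{definition}

\begin{remark}\label{rem}
\begin{itemize}
\item[(a1)] In the classical theory \cite{KHN,CF}, a period is pathological as soon as one coset contains two points of some $\Sigma_a$. Total aliasing requires this of all cosets.
\item[(a2)] Integration over the cosets shows that a totally aliased $T$ satisfies $T\ge4\pi/W$.
\end{itemize}
\end{remark}

\subsection{Motivation and aim}
Liu, Wang and Yu \cite{LWY} set out to compare discrete and continuous observation. They characterized the \textbf{(DC)}$_T$-stabilizability by a weak observability inequality and tested it on three equations. A fractional heat equation tolerates all periods, the harmonic oscillator all but a discrete set, and the Schr\"odinger equation on $\R$ none. This leaves the question of which feature of a system limits how slowly it can be sampled.

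In finite dimension there is no limit, since the pathological periods are isolated. With continuous unstable spectrum, all large periods may fail (Example 2 below). One must then decide whether the cause is the slowness of the clock or only its regularity. We therefore study
\[
T^*(A,B):=\sup\Big\{\inf_k(t_{k+1}-t_k):\ \eqref{sys}\text{ is \textbf{(DC)}}_\Lambda\text{-stabilizable}\Big\}.
\]
Signal theory suggests a value. By Landau's theorem \cite{La}, stable recovery of all signals with spectrum in a set of measure $W$ needs at least $W/2\pi$ samples per unit time. We show that, for three broad classes of systems, the sharp worst-case rate for feedback is half of this.

\subsection{Main results}
The first theorem repairs every period that is not totally aliased.

\begin{theorem}\label{thA}
Let \eqref{sys} be stabilizable and satisfy (H). Assume at least one of the following:
\begin{enumerate}
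\item[(a)] the system is completely stabilizable;
\item[(b)] $A$ is normal;
\item[(c)] the growth bound of $S(\cdot)$ is at most $0$.
\end{enumerate}
If $T>0$ is not totally aliased, then for each $\varepsilon>0$ the system is \textbf{(DC)}$_\Lambda$-stabilizable for some schedule $\Lambda$ whose holding times form a periodic sequence in $(T-\varepsilon,T+\varepsilon)$.
\end{theorem}

The second theorem is a converse, valid for every normal generator.

\begin{theorem}\label{thB}
Let $A$ be normal, $U=Y$, and $T>0$.
\begin{enumerate}
\item[(i)] If $T$ is strictly totally aliased, there are $\varepsilon>0$ and $B\in\mathcal L(Y)$ such that \eqref{sys} is null controllable, but is not \textbf{(DC)}$_\Lambda$-stabilizable for any schedule with all holding times in $(T-\varepsilon,T+\varepsilon)$.
\item[(ii)] If some $\Sigma_a$ with $a\ge0$ contains an interval longer than $4\pi/T$, there is $B\in\mathcal L(Y)$ such that \eqref{sys} is null controllable, but is not \textbf{(DC)}$_\Lambda$-stabilizable for any schedule with all holding times at least $T$.
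\end{enumerate}
\end{theorem}

Together they identify the threshold.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thA} on the system, $T^*(A,B)\ge4\pi/W$. Now let $A$ be normal and satisfy (H), and let $B$ range over the admissible operators for which \eqref{sys} is stabilizable.
\begin{enumerate}
\item[(i)] If some $\Sigma_a$ with $a\ge0$ contains an interval of length $W>0$, then
\[
\inf_BT^*(A,B)=\frac{4\pi}W.
\]
\item[(ii)] We have $T^*(A,B)=+\infty$ for all $B$ if and only if $\sigma(A)\cap\{\operatorname{Re}\lambda\ge0\}$ contains no vertical segment of positive length.
\end{enumerate}
\end{corollary}

Above the full Landau rate, none of (a)--(c) is needed and the schedule does not depend on the system.

\begin{theorem}\label{thC}
Let $T>0$, let $q\ge2$ be an integer, and define $\Lambda$ by
\begin{equation}\label{qc}
t_k=T\Big(k+\frac{\{k\sqrt2\}}q\Big).
\end{equation}
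Every stabilizable system that satisfies (H) and $W<2\pi/T$ is \textbf{(DC)}$_\Lambda$-stabilizable.
\end{theorem}

\begin{remark}
We comment on the scope of these results.
\begin{itemize}
\item[(b1)] They use neither compactness nor a splitting into stable and unstable parts. Theorems \ref{thA} and \ref{thC} extend to controllers that read only sampled outputs (Theorem \ref{thD}).
\item[(b2)] Suppose that the unstable frequencies lie in $[-\Omega,\Omega]$. The Nyquist rule $T<\pi/\Omega$ asks for two samples per fastest oscillation. Under (a), (b) or (c), any rate above one sample suffices, and no smaller number can be guaranteed.
\item[(b3)] Landau's theorem is not contradicted. The samples need not determine all signals in the band. They need only detect adjoint trajectories, and every filtered adjoint trajectory again obeys \eqref{wo}.
\item[(b4)] Theorem \ref{thB} concerns the worst $B$; a particular $B$ may allow longer holding times. Its proof also excludes nonlinear controllers with linearly bounded gain, but not sampling instants that depend on the state.
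\item[(b5)] Two points remain open. One is the case of a period that is totally aliased but not strictly so. The other is whether the range $T<2\pi/W$ can be enlarged, by other schedules, for systems satisfying none of (a)--(c). Our proofs give no explicit bound on the gains $F_k$.
\end{itemize}
\end{remark}

\subsection{Related work}
\begin{itemize}
\item For matrices, pathological sampling goes back to Kalman, Ho and Narendra \cite{KHN}. Kreisselmeier \cite{Kr} showed that nonuniform periodic patterns avoid it.
\item In infinite dimension, \cite{RW} treats systems with a finite-dimensional unstable part, and \cite{LRT,KM,Wa} treat fast sampling of compact feedback. The characterization in \cite{LWY} is general, for equally spaced instants; Lemma \ref{lq} adapts one direction of it. State-dependent sampling is studied in \cite{BE}. We know of no earlier determination of a sharp holding time over all schedules.
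\item The use of limits of translated sampling sets is due to Beurling \cite{Be}. Universal sampling sets were discovered by Olevskii and Ulanovskii \cite{OU}. The set \eqref{qc} is a simple quasicrystal, and Theorem \ref{thC} relies on the sampling theorem of Matei and Meyer \cite{MM}. Frames obtained by sampling operator orbits are studied in \cite{AHP,Wu}.
\item Proposition \ref{ghost} adapts the extraction of a bounded orbit familiar from the theory of exponential dichotomies (Ma\~n\'e's lemma, see \cite{CL}), and it uses Berberian's extension \cite{Ber}. Frequency-modulated clocks have been used in signal processing to tell aliases apart \cite{Fu}. Formula \eqref{quad} is a quadrature rule of the kind attached to de Branges' phase functions \cite{dB}.
\end{itemize}

\subsection{Organization of this paper}
Section 2 turns a failure of stabilizability into a band-limited function that vanishes on a limit of the schedule. Section 3 contains the proofs of the main results. Section 4 deals with sampled outputs and examples.

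\section{Preliminary}

\begin{proposition}\label{nec}
If \eqref{sys} is \textbf{(DC)}$_\Lambda$-stabilizable for some schedule, then (H) holds.
\end{proposition}
\begin{proof}
Let $\varphi\in D(A^*)$, $0\le\operatorname{Re}\lambda\le\omega+1$ and $\lambda\ne0$. Let $\tilde y,\tilde u$ be the Laplace transforms at $\lambda$ of the closed-loop state and control issued from $\varphi$. Then $\|\tilde y\|\le C\|\varphi\|$. Since $u$ is a step function, $\|\tilde u\|\le2|\lambda|^{-1}\sum_k\|u(t_k)\|\le C\|\varphi\|/|\lambda|$. Moreover,
\[
\|\varphi\|^2=\langle\tilde y,(\bar\lambda-A^*)\varphi\rangle-\langle\tilde u,B^*\varphi\rangle .
\]
By admissibility, $B^*(\mu-A^*)^{-1}$ is bounded on the line $\operatorname{Re}\mu=\omega+1$. Hence $\|B^*\varphi\|\le C(\|\varphi\|+\|(\bar\lambda-A^*)\varphi\|)$. For $R$ large and $|\operatorname{Im}\lambda|\ge R$, we obtain $\|\varphi\|\le C\|(\bar\lambda-A^*)\varphi\|$. In each of these two half-strips, the resolvent points therefore form a relatively open and closed set. This set contains the right edge, so it is the whole half-strip. For $\operatorname{Re}\lambda\ge\omega+1$ the resolvent is bounded by $M$.
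\end{proof}

In the rest of this section, $(s_k)_{k\in\Z}$ is a sequence with $0<T_-\le s_{k+1}-s_k\le T_+$. For an adjoint trajectory $x(s)=S(s-s_k)^*\varphi$ and $j\ge k$, put $o_j(x)=\int_{s_j}^{s_{j+1}}B^*x(s)ds$. We call $(s_k)$ \emph{observing} if there are $N\ge1$ and $C$ such that
\begin{equation}\label{do}
\|x(s_{k+N})\|^2\le C\sum_{j=k}^{k+N-1}\|o_j(x)\|^2+\tfrac12\|\varphi\|^2\qquad\text{for all }k\in\Z,\ \varphi\in Y.
\end{equation}
If $B$ is bounded and \eqref{do} holds with $o_j(x)=B^*x(s_j)$ instead, we call $(s_k)$ \emph{pointwise observing}. This variant is needed only for Theorem \ref{thD}.

We use Douglas' lemma \cite{Do} in the following form. If bounded operators $L_1,L_2$ with values in $Y$ satisfy $\|L_1^*\varphi\|^2\le C\|L_2^*\varphi\|^2+\frac12\|\varphi\|^2$ on $Y$, then $L_1=L_2K+X$ with $\|K\|\le C^{1/2}$ and $\|X\|\le2^{-1/2}$.

\begin{lemma}\label{lq}
Let $(s_k)$ be observing, with $s_0=0$. Then \eqref{sys} is \textbf{(DC)}$_\Lambda$-stabilizable for the schedule $t_k=-s_{-k}$.
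\end{lemma}
\begin{proof}
The sampled states satisfy $y_{k+1}=S(t_{k+1}-t_k)y_k+D_ku_k$, where the operators $D_k=\int_0^{t_{k+1}-t_k}S(s)B\,ds$ are uniformly bounded. By \eqref{do} and Douglas' lemma, any $y_k$ can be steered to a state with $\|y_{k+N}\|\le2^{-1/2}\|y_k\|$, by controls of norm at most $C\|y_k\|$. Iterating, we see that
\[
J_k(y):=\min\Big\{\sum_{j\ge k}(\|y_j\|^2+\|u_j\|^2):y_k=y\Big\}
\]
satisfies $\|y\|^2\le J_k(y)\le C_1\|y\|^2$, with $C_1$ independent of $k$. The minimizer is the element of least norm in a closed affine subspace of $\ell^2$. It is unique and linear in $y$. Let $F_ky$ be its first control value, so that $\|F_k\|^2\le C_1$. Tails of minimizers are minimizers. Along the closed loop we thus have
\[
J_{k+1}(y_{k+1})\le J_k(y_k)-\|y_k\|^2\le(1-C_1^{-1})J_k(y_k).
\]
This gives uniform decay at the instants $t_k$, and admissibility gives it in between.
\end{proof}

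A \emph{limit} of $(s_k)$ is a set $\Gamma=\{\gamma_j:j\in\Z\}$ with $\gamma_j=\lim_N(s_{k_N+j}-\tau_N)$, for some integers $k_N$ and reals $\tau_N$. The next proposition is the main result of this section.

\begin{proposition}\label{ghost}
Let \eqref{sys} be stabilizable and satisfy (H). Suppose that $(s_k)$ is not observing. Then there are $a\in[0,\omega]$, a limit $\Gamma$ of $(s_k)$, and bounded continuous functions $w,f,G$ on $\R$, with values in Hilbert spaces, such that:
\begin{enumerate}
\item[(i)] $\spec w\cup\spec f\subset-\Sigma_a$ and $\spec G\subset(-\Sigma_a)\cup\{0\}$;
\item[(ii)] $G'+aG=f$, $G$ vanishes on $\Gamma$, and $G\not\equiv0$;
\item[(iii)] for every $\chi\in\mathcal S$, $s\in\R$ and $t>0$, the functions $\psi=\chi*w$ and $g=\chi*f$ satisfy
\begin{gather}
\|\psi(s+t)\|\le\|S(t)\|\,\|\psi(s)\|,\qquad\|g\|_\infty\le C_0\|\psi\|_\infty,\label{g1}\\
\|\psi(s+t)\|^2\le C_\alpha\Big(\int_s^{s+t}\|g\|^2+e^{-2\alpha t}\|\psi(s)\|^2\Big).\label{g2}
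\end{gather}
Here $C_0$ depends only on the system, and $(\alpha,C_\alpha)$ is any pair for which \eqref{wo} holds. If $A$ is normal, then $\|\psi(\cdot)\|$ is constant.
\end{enumerate}
If instead $B$ is bounded and $(s_k)$ is not pointwise observing, the same holds with $G=f$ in place of $G'+aG=f$.
\end{proposition}

\begin{proof}
\emph{Step 1. We find a trajectory with a locally constant growth rate.}

For each $N$, inequality \eqref{do} fails with $C=N^2M^2e^{2\omega NT_+}$, for some $k$ and some $\varphi$. By density we may take $\varphi\in D(A^{*2})$. Translate time so that the trajectory $x$ is defined on $[0,L]$, where $NT_-\le L\le NT_+$. Then $x$ does not vanish, $\|x(L)\|\ge2^{-1/2}\|x(0)\|$, and the $N$ observations satisfy
\begin{equation}\label{small}
\|o_j(x)\|\le N^{-1}\min_{[0,L]}\|x\|.
\end{equation}
The function $h=\log\|x\|$ obeys $h(s+t)\le h(s)+\omega t+\log M$ for $t\ge0$. Put
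\[
\epsilon=L^{-1/4},\qquad L_1=L-L^{1/2},\qquad\Phi(s)=-\epsilon s+\epsilon\,\big((s-L_1)_+\big)^2,
\]
and let $s^*$ maximize $h-\Phi$ on $[0,L]$. We have $(h-\Phi)(L_1)\ge h(0)+L^{3/4}-O(L^{1/2})$, whereas $h-\Phi\le h(0)+O(L^{1/2})$ on $[0,L^{1/2}]$. For $t\ge0$,
\[
(h-\Phi)(L_1+t)-(h-\Phi)(L_1)\le\log M+(\omega+\epsilon)t-\epsilon t^2.
\]
Hence $L^{1/2}\le s^*\le L_1+O(L^{1/4})$ for large $N$. Thus $s^*$ recedes from both endpoints, and $a_N:=\Phi'(s^*)$ lies in $[-\epsilon,C]$. Along a subsequence, $a_N\to a\ge0$. Since $\Phi''\le2\epsilon$, maximality gives
\[
h(s^*+s)-h(s^*)\le a_Ns+\epsilon s^2.
\]
So there are $r_N\to\infty$ such that $v_N(s):=e^{-as}x(s^*+s)/\|x(s^*)\|$ is defined and has norm at most $2$ for $|s|\le r_N$. Along a further subsequence, the sampling instants measured from $s^*$ converge to a limit $\Gamma$.

\medskip\noindent\emph{Step 2. We remove the high frequencies.}

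Duhamel's formula and admissibility show that classical solutions of $z'=(A^*-a)z+e$ satisfy
\begin{equation}\label{duh}
\sup_{[s,s+t]}\|z\|+\|B^*z\|_{L^2(s,s+t)}\le C(t)\big(\|z(s)\|+\|e\|_\infty\big).
\end{equation}
Take $\zeta\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and put $\tilde w_N=\zeta(\cdot/r_N)v_N$. Then $\tilde w_N'=(A^*-a)\tilde w_N+e_N$, where $e_N\to0$ in $L^2(\R;Y)$ and in $L^\infty(\R;Y)$. Consequently
\begin{equation}\label{four}
(a+i\xi-A^*)\widehat{\tilde w_N}(\xi)=\hat e_N(\xi).
\end{equation}
Choose $\rho$ with $\hat\rho\in C_c^\infty(\R)$ and $\hat\rho=1$ on $[-R,R]$. Put $w_N=\rho*\tilde w_N$ and $z_N=\tilde w_N-w_N$. By (H), \eqref{four} and Plancherel's identity, $z_N\to0$ in $L^2(\R;Y)$. Every unit interval contains a point where $\|z_N\|\le\|z_N\|_{L^2}$. Starting \eqref{duh} at such points, we get
\begin{equation}\label{zN}
\|z_N\|_\infty\to0,\qquad B^*z_N\to0\ \text{ in }L^2_{\rm loc}(\R;U).
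\end{equation}
Finally, $A^*w_N=w_N'+aw_N-\rho*e_N$. So $w_N$ and each of its derivatives are bounded in $L^\infty(\R;D(A^*))$, uniformly in $N$.

\medskip\noindent\emph{Step 3. We pass to the limit.}

Fix a free ultrafilter on the remaining indices. Let $\mathbf Y$ be the Hilbert space of bounded sequences in $Y$, with inner product $\lim\langle x_N,x'_N\rangle$ along the ultrafilter, modulo null vectors. Define $\mathbf U$ in the same way. Set
\[
w(s)=[w_N(s)]\in\mathbf Y,\qquad f(s)=[B^*w_N(s)]\in\mathbf U.
\]
By the bounds of Step 2, difference quotients and Riemann sums converge uniformly in $N$. Taking classes therefore commutes with differentiation and with integration against $L^1$ functions. By \eqref{zN}, $\|w(0)\|=1$.

Let $\hat\chi\in C_c^\infty(\R)$ have support disjoint from $-\Sigma_a$. By \eqref{four}, $\widehat{\chi*w_N}\to0$ in $L^1(\R;D(A^*))$. Thus $\chi*w=0$ and $\chi*f=0$, which is the first part of (i). Since $w\ne0$, the set $\Sigma_a$ is nonempty, and so $a\le\omega$.

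For (iii), put $\psi_N=\chi*w_N$. By \eqref{duh}, the difference $\psi_N(s+t)-e^{-at}S(t)^*\psi_N(s)$ tends to $0$ locally uniformly in $t\ge0$, and its image under $B^*$ tends to $0$ in $L^2_{\rm loc}$. As $a\ge0$, this gives the first part of \eqref{g1} and, with \eqref{wo}, it gives \eqref{g2}. The boundedness of $B^*$ on $D(A^*)$ yields $\|g(s)\|\le C(\|\psi(s)\|+\|\psi'(s)+a\psi(s)\|)$. Bernstein's inequality then completes \eqref{g1}.

If $A$ is normal, then $\|S(t)^*x\|^2\le\|x\|\,\|S(2t)^*x\|$. Hence $\|\psi(s+t)\|^2\le\|\psi(s)\|\,\|\psi(s+2t)\|$. The continuous function $\|\psi\|$ is then convex and bounded on $\R$, so it is constant.

By \eqref{small} and \eqref{zN}, $\int_{\gamma_j}^{\gamma_{j+1}}e^{as}f(s)ds=0$ for all $j$. Thus
\[
G(s):=\int_{\gamma_j}^se^{-a(s-t)}f(t)\,dt
\]
does not depend on $j$. It vanishes on $\Gamma$, is bounded by $T_+\|f\|_\infty$, and solves $G'+aG=f$. The identity $(a+i\xi)\hat G=\hat f$ completes (i). In the pointwise case, \eqref{small} and \eqref{zN} give $f=0$ on $\Gamma$ directly, and we take $G=f$.

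If $G$ were zero, then $f$ would be zero. Inequality \eqref{g2} with $\chi=\rho$ and $s=-t\to-\infty$ would then give $w(0)=0$, a contradiction.
\end{proof}

Assumptions (a)--(c) enter only through the next lemma. It excludes zeros of very high order, even when their density, counted with multiplicity, is small.

\begin{lemma}\label{zeros}
Let the system be as in Theorem \ref{thA}, and let $b>0$. There is an $n_0$, depending only on the system and on $b$, such that every $G$ given by Proposition \ref{ghost} has the following property for all $n\ge n_0$:
\begin{equation}\label{K}
\text{if $\chi\in\mathcal S$ and $\chi*G$ vanishes to order $n$ on a translate of $bn\Z$, then $\chi*G=0$.}
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi=\chi*w$ and $g=\chi*f$. We first fix $M',\omega',\vartheta,\alpha$, independent of $w$ and $\chi$, such that \eqref{wo} holds for $\alpha$ and
\begin{equation}\label{par}
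\|\psi(s+t)\|\le M'e^{\omega't}\|\psi(s)\|\quad(t\ge0),\qquad0<eR\vartheta<e^{-\omega'b},\qquad\alpha\vartheta>\omega'b.
\end{equation}
In case (a), take $\omega'=\omega$, then $\vartheta$ small, then $\alpha$ large. In cases (b) and (c), take $\vartheta=1/(2eR)$ and any $\alpha$ allowed in \eqref{wo}. Then take $\omega'=0$ in case (b), and $\omega'>0$ small in case (c).

Let $\chi$ be as in \eqref{K}. Then $g$ vanishes to order $n-1$ at each point $s_0$ of the translate. Put $r=\vartheta(n-1)$. Taylor's formula, Bernstein's inequality and \eqref{g1} give
\[
\|g(s_0+t)\|\le\frac{(Rr)^{n-1}}{(n-1)!}\|g\|_\infty\le C_0(eR\vartheta)^{n-1}\|\psi\|_\infty,\qquad0\le t\le r.
\]
Apply \eqref{g2} on $[s_0,s_0+r]$, and then the growth estimate in \eqref{par} on $[s_0+r,s_0+r+bn]$. The latter intervals cover $\R$ as $s_0$ varies, so
\[
\|\psi\|_\infty\le M'e^{\omega'bn}C_\alpha^{1/2}\Big(C_0\sqrt{\vartheta n}\,(eR\vartheta)^{n-1}+e^{-\alpha\vartheta(n-1)}\Big)\|\psi\|_\infty .
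\]
By \eqref{par}, the factor tends to $0$ as $n\to\infty$. For large $n$ we get $\psi=0$, and hence $g=0$. So $\chi*G$ either equals $g$, or solves $z'+az=0$ and has a zero. In both cases it vanishes.
\end{proof}

\section{Proofs of main theorems}

\subsection{Proof of Theorem \ref{thA}}
We use a frequency-modulated clock. For integers $p\ge2$ and $n\ge1$, put
\[
\nu=\frac\pi T,\qquad\beta=\frac\nu p,\qquad\kappa=\frac\beta n,\qquad b=\frac{2\pi}\beta,
\]
\[
E(t)=\big(1-\tfrac12e^{-i\kappa t}\big)^n,\qquad E_*(t)=\big(1-\tfrac12e^{i\kappa t}\big)^n,\qquad\theta(t)=\nu t+n\arg\big(1-\tfrac12e^{-i\kappa t}\big).
\]
The functions $E,E_*$ have period $bn$ and spectrum in $[-\beta,\beta]$. The function $\theta$ is odd, $|\theta'-\nu|\le\beta$, and $\theta(t+bn)=\theta(t)+2\pi pn$. Define
\begin{equation}\label{fm}
t_k=\theta^{-1}(k\pi),\qquad k\in\Z.
\end{equation}
Then $t_{-k}=-t_k$, $t_{k+2pn}=t_k+bn$, and
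\begin{equation}\label{gaps}
\frac{pT}{p+1}\le t_{k+1}-t_k\le\frac{pT}{p-1}.
\end{equation}
We need two properties of these points. Since $e^{2i\theta}=e^{2i\nu t}E/E_*$,
\begin{equation}\label{fold}
e^{2i\nu t}=E_*(t)/E(t)\quad\text{at every }t=t_k.
\end{equation}
Also, for a Schwartz function $h$, scalar or vector valued,
\begin{equation}\label{quad}
\int_\R h\,dt=\pi\sum_k\frac{h(t_k)}{\theta'(t_k)}\qquad\text{if }\ \spec h\subset(-2\nu+\beta,\,2\nu-\beta).
\end{equation}
Indeed, Poisson summation in the variable $\theta$ turns the right side into $\sum_{j\in\Z}\int he^{2ij\theta}dt$. The function $e^{2i\nu t}E/E_*$ is an absolutely convergent trigonometric series with all frequencies at least $2\nu-\beta$. The same is true of its positive powers, and its negative powers are their conjugates. So only the term $j=0$ remains.

\begin{lemma}\label{clock}
Let $m\ge1$ be an integer, $0<d<\nu$, $\xi_0\in\R$, and $\beta<d/(10m)$. Let $G$ be a bounded continuous function with values in a Hilbert space such that
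\begin{equation}\label{iso}
\spec G\subset\xi_0+[-2m\nu,2m\nu],\qquad\dist(\xi_0+2j\nu,\spec G)\ge d\quad\text{for all }j\in\Z\setminus\{0\}.
\end{equation}
If $G$ satisfies \eqref{K} and vanishes at all the points \eqref{fm}, then $G=0$.
\end{lemma}
\begin{proof}
Multiplication by $e^{-i\xi_0t}$ preserves \eqref{K}, so we may assume that $\xi_0=0$.

\medskip\noindent\emph{Step 1. We open a gap in the spectrum at the frequency that has no alias.}

The gaps in \eqref{iso} split $G$ into bounded pieces, $G=\sum_{|j|<m}e^{2ij\nu t}G_j$. Here $\spec G_0\subset[-2\nu+d,2\nu-d]$, and $\spec G_j\subset\operatorname{sign}(j)\,[d,2\nu-d]$ for $j\ne0$. By \eqref{fold},
\[
\Psi:=\sum_{|j|<m}G_jE^{m-j}E_*^{m+j}
\]
equals $(EE_*)^mG=0$ at every $t_k$. Let $\zeta\in\mathcal S$ with $\spec\zeta\subset[-d/2,d/2]$. On $\spec(\zeta\Psi)$ we have $|\xi|\le2\nu-d/2+2m\beta<2\nu-\beta$. So \eqref{quad} gives $\int\zeta\Psi=0$.

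The terms with $j\ne0$ contribute neither to $\int\zeta\Psi$ nor to $\int\zeta(EE_*)^mG$, because their spectra avoid $0$. Write $EE_*=V^n$, where $V(t)=\frac54-\cos\kappa t$. We have shown that
\begin{equation}\label{star}
\int\zeta\,V^{mn}G\,dt=0\qquad\text{whenever }\zeta\in\mathcal S,\ \spec\zeta\subset[-d/2,d/2].
\end{equation}

Let $\chi=\chi_0V^{(m+1)n}$, with $\chi_0\in\mathcal S$ and $\spec\chi_0\subset[-d/4,d/4]$. For $l<n$, Leibniz' rule gives $\chi^{(l)}=V^{mn}\zeta_l$, where $\zeta_l\in\mathcal S$ has spectrum in $[-d/4-\beta,d/4+\beta]$. The function $V$ is even and has period $bn$. Hence \eqref{star} yields
\[
(\chi*G)^{(l)}(kbn)=\int\zeta_l(kbn-t)V^{mn}(t)G(t)\,dt=0,\qquad k\in\Z .
\]
By \eqref{K}, $\chi*G=0$.

Given $|\xi|<d/4$, take for $\hat\chi_0$ a bump at $\xi$ of width less than $\kappa$. Then $\hat\chi(\xi)$ is $\hat\chi_0(\xi)$ times the mean value of $V^{(m+1)n}$, so it is not zero. Therefore $\spec G$ does not meet $(-d/4,d/4)$.

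\medskip\noindent\emph{Step 2. We eliminate the highest band.}

Suppose that $G\ne0$. There is now a gap around every point of $2\nu\Z$, so we have a new decomposition
\[
G=\sum_{j=-m}^Je^{2ij\nu t}G_j,\qquad\spec G_j\subset[d/4,2\nu-d/4],\qquad J<m,\quad G_J\ne0.
\]
By \eqref{fold}, the function $\Psi:=\sum_{j=-m}^JG_jE^{J-j}E_*^{m+j}$ vanishes at every $t_k$. Its spectrum lies in an interval $I$ of length $2\nu-d/2+4m\beta<2\nu-\beta$. For $\xi\in I$, formula \eqref{quad} gives $\int\zeta\Psi=0$ for all $\zeta\in\mathcal S$ with spectrum close enough to $-\xi$. Thus $\Psi$ has empty spectrum, and $\Psi=0$.

This is an identity between entire functions. It shows that $E$ divides $G_JE_*^{m+J}$. Put $\eta=\kappa^{-1}\log2$. On $bn\Z+i\eta$, the function $E$ vanishes to order $n$, while $E_*=(3/4)^n$. Hence
\[
t\mapsto e^{2iJ\nu(t+i\eta)}G_J(t+i\eta)
\]
vanishes to order $n$ on $bn\Z$. This function equals $\chi*G$, where $\hat\chi\in C_c^\infty(\R)$ is $e^{-\eta\xi}$ near the $J$th band and $0$ near the others. By \eqref{K} it is zero. So $G_J=0$, a contradiction.
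\end{proof}

\begin{proof}[Proof of Theorem \ref{thA}]
Put $K_a=(-\Sigma_a)\cup\{0\}\subset[-R,R]$ for $a\in[0,\omega]$. As $T$ is not totally aliased, there is a $\xi_a$ such that $\xi_a+2j\nu\notin-\Sigma_a$ for all $j\ne0$. Since $\Sigma_a$ is compact, this is an open condition on $\xi_a$. We may thus also assume that $\xi_a\notin2\nu\Z$. The points $\xi_a+2j\nu$, $j\ne0$, then stay at a positive distance from $K_a$.

The set $\sigma(A)\cap\{\operatorname{Re}\lambda\ge0\}$ is compact. So the same $\xi_a$ serves for all nearby values of $a$, with half the distance. A finite cover of $[0,\omega]$ gives $m$ and $d$, independent of $a$, such that every function with spectrum in some $K_a$ satisfies \eqref{iso} for a suitable $\xi_0$.

Choose $p$ so large that $\beta<d/(10m)$ and that both bounds in \eqref{gaps} lie in $(T-\varepsilon,T+\varepsilon)$. This fixes $b$. Then choose any $n\ge n_0$, with $n_0$ from Lemma \ref{zeros}.

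Suppose that the sequence \eqref{fm} is not observing. It is periodic, so its limits are its translates. After a translation, Proposition \ref{ghost} and Lemma \ref{zeros} give a nonzero $G$ that vanishes at every $t_k$ and satisfies \eqref{iso} and \eqref{K}. This contradicts Lemma \ref{clock}. Hence the sequence is observing. Since $t_{-k}=-t_k$, Lemma \ref{lq} finishes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{thB} and Corollary \ref{cor}}
The idea is that, beyond the threshold, both the values and the first derivatives of a signal can be prescribed at the sampling instants. A \emph{pattern} is a finite sequence $0=s_0<\dots<s_N$. Part (ii) of the next lemma is of a known type \cite{BKL}; we include its short proof.

\begin{lemma}\label{herm}
Let $O\subset\R$ be bounded and open. Consider either of the following cases.
\begin{enumerate}
\item[(i)] Every coset of $\frac{2\pi}T\Z$ contains two points of $O$, and the patterns have gaps in $(T-\varepsilon,T+\varepsilon)$, with $\varepsilon=\varepsilon(O,T)>0$ small enough.
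\item[(ii)] $O$ is an interval longer than $4\pi/T$, and the patterns have gaps at least $T$.
\end{enumerate}
Then there is a $c>0$ such that, for all these patterns and all complex $b_k,c_k$,
\begin{equation}\label{hi}
\int_O\Big|\sum_k(b_k+i\xi c_k)e^{is_k\xi}\Big|^2d\xi\ge c\int_O\Big|\sum_kc_ke^{is_k\xi}\Big|^2d\xi .
\end{equation}
\end{lemma}
\begin{proof}
We recall Ingham's inequalities \cite{In}. If the gaps are at least $\delta$ and $I$ is a bounded interval longer than $2\pi/\delta$, then $\int_I|\sum c_ke^{is_k\xi}|^2d\xi$ is comparable to $\sum|c_k|^2$, with constants depending only on $\delta$ and $|I|$. It is therefore enough to bound the left side of \eqref{hi} from below by $c\sum|c_k|^2$.

(i) By compactness, there is a $\rho\in C_c^\infty(O;[0,1])$ that equals $1$ at two points of every coset. Insert the weight $\rho$ in the left side of \eqref{hi}. For $s_k=kT$, the sums $\sum b_ke^{is_k\xi}$ and $\sum c_ke^{is_k\xi}$ are constant on cosets. The two points of a coset are at least $2\pi/T$ apart, so the weighted integral is at least $c\sum(|b_k|^2+|c_k|^2)$.

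For a general pattern, the matrix of this quadratic form has $2\times2$ blocks $K(s_j-s_k)$, where $K$ has Schwartz entries. We have $|s_j-s_k-(j-k)T|\le\varepsilon|j-k|$. By Schur's test, the matrix differs from the one for $s_k=kT$ by $O(\varepsilon)$ in norm. The lower bound persists for small $\varepsilon$.

(ii) Fix $\ell$ with $2\pi/T<\ell<|O|/2$. Ingham's inequality and duality give functions $h_k$ with spectrum in $[-\ell/2,\ell/2]$, $\|h_k\|_\infty\le C$, and $h_k(s_j)=\delta_{jk}$. Take $\phi\in\mathcal S$ with $\phi(0)=1$ and with spectrum very close to the midpoint of $O$. The function
\[
h(t)=\sum_k\bar c_k\,(t-s_k)\,h_k(t)^2\,\phi(t-s_k)
\]
has spectrum in $O$. It satisfies $h(s_k)=0$, $h'(s_k)=\bar c_k$ and $\|h\|_{L^2}^2\le C\sum|c_k|^2$. Thus
\[
\sum_k|c_k|^2=\sum_k\big(b_kh(s_k)+c_kh'(s_k)\big)=\frac1{2\pi}\int_O\hat h(\xi)\sum_k(b_k+i\xi c_k)e^{is_k\xi}d\xi ,
\]
and the Cauchy--Schwarz inequality gives the claim.
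\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
In each case there are $a\ge0$ and a set $O\subset-\Sigma_a$ as in the corresponding case of Lemma \ref{herm}. Then $Z:=a+iO$ lies in $\sigma(A^*)$. Let $\Pi$ be the spectral measure of $A^*$, and put $Y_0=\Pi(\{\lambda:\dist(\lambda,Z)\le1\})Y$. The operator $A^*$ is bounded on $Y_0$. Let $(s^j)_{j\ge1}$ be a sequence of patterns that is dense, for every $N$, among those allowed in Lemma \ref{herm}.

\medskip\noindent\emph{Step 1. We attach a vector to each pattern.}

We claim that there are mutually orthogonal spectral subspaces $Y_j\subset Y_0$ and vectors $x_j\in Y_j$ such that
\begin{equation}\label{mod}
\frac12\int_O|g(a+i\xi)|^2d\xi\le\|g(A^*)x_j\|^2\le2\int_O|g(a+i\xi)|^2d\xi
\end{equation}
for all $g$ in the span of the functions $e^{s^j_k\lambda}$ and $\lambda e^{s^j_k\lambda}$.

Every open set $D\subset\mathbb C$ that meets $Z$ contains a compact set $Q$ such that $\Pi(Q)\ne0$ and $Q\cap Z$ is nowhere dense in $Z$. To see this, take $0\ne x\in\Pi(D)Y$. Remove from $D$ a countable dense subset of $Z$ that contains no atom of $\|\Pi(\cdot)x\|^2$, and use inner regularity. The complement of finitely many such sets $Q$ is open and meets $Z$ in a dense subset. We can therefore keep choosing pairwise disjoint sets $Q$, as close as we like to prescribed points of $Z$.

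For each $j$ in turn, let $x_j$ be a finite sum of suitably normalized vectors from new subspaces $\Pi(Q)Y$, and let $Y_j$ be the sum of these subspaces. As with Riemann sums, the measure $\|\Pi(\cdot)x_j\|^2$ can be made arbitrarily close, in the weak sense, to the measure $d\xi$ on $Z$. The span in question is finite-dimensional, and $\int_O|g|^2$ is positive definite on it. This gives \eqref{mod}.

\medskip\noindent\emph{Step 2. We define $B$ and prove null controllability.}

Let $\mathcal M_j=\operatorname{span}_k\{S(s^j_k)^*x_j\}\subset Y_j$ and $\mathcal M=\bigoplus_j\mathcal M_j$. Let $B$ be the orthogonal projection onto $\mathcal M^\perp$. By \eqref{hi} and \eqref{mod}, $\dist(A^*x,\mathcal M_j)\ge c\|x\|$ for $x\in\mathcal M_j$, with $c$ independent of $j$. By orthogonality, $\|BA^*x\|\ge c\|x\|$ on $\mathcal M$. Applying this to $x-Bx$, we get
\[
\|x\|\le C\big(\|Bx\|+\|BA^*x\|\big),\qquad x\in Y_0.
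\]
On $Y_0$ we have $BS(s)^*x=Bx+sBA^*x+O(s^2)\|x\|$. Therefore
\[
\int_0^t\|BS(s)^*x\|^2ds\ge(ct^3-Ct^5)\|x\|^2,\qquad x\in Y_0,\ 0<t\le1.
\]
The subspace $Y_0$ reduces both $A$ and $B$, and $B=I$ on $Y_0^\perp$. For small $t$ we conclude that $\|S(t)^*x\|^2\le C(t)\int_0^t\|BS(s)^*x\|^2ds$ on all of $Y$. This is the dual form of null controllability.

\medskip\noindent\emph{Step 3. No allowed schedule works.}

Suppose that \eqref{sys} is \textbf{(DC)}$_\Lambda$-stabilizable for an allowed schedule. Then $\sum_k\|u(t_k)\|\le C\|y(0)\|$ and $\|y(t_N)\|\le\frac14\|y(0)\|$ for some $N$. Put $s_k=t_N-t_{N-k}$. Pairing Duhamel's formula with $\varphi\in Y$ gives
\begin{equation}\label{dual}
\|S(s_N)^*\varphi\|\le C\max_{k<N}\Big\|\int_{s_k}^{s_{k+1}}BS(s)^*\varphi\,ds\Big\|+\tfrac14\|\varphi\|.
\end{equation}
Take $\varphi=A^*x_j$, along indices for which $s^j\to(s_0,\dots,s_N)$. The integrals equal $BS(s_{k+1})^*x_j-BS(s_k)^*x_j$. They tend to $0$, because $BS(s^j_k)^*x_j=0$, the $x_j$ are bounded, and $S(\cdot)^*$ is norm continuous on $Y_0$. By \eqref{mod}, $\|A^*x_j\|$ is bounded away from $0$, and $\|S(s^j_N)^*A^*x_j\|\ge\frac12\|A^*x_j\|$ since $a\ge0$. This contradicts \eqref{dual}.
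\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The lower bound follows from Theorem \ref{thA} and Remark \ref{rem}(a2). Theorem \ref{thB}(ii) gives the reverse inequality in (i) and the ``only if'' part of (ii). Suppose now that there is no vertical segment. Then each $\Sigma_a$, $a\ge0$, is compact and nowhere dense. Its image modulo $2\pi/T$ is a finite union of nowhere dense sets, so some coset misses $\Sigma_a$. Hence no $T$ is totally aliased, and Theorem \ref{thA} applies to all $T$.
\end{proof}

\subsection{Proof of Theorem \ref{thC}}
We use the following theorem of Matei and Meyer \cite{MM}. Let $\mathbb L\subset\R^2$ be a lattice on which both coordinate projections are injective with dense range. Let $I$ be a bounded interval and $X=\{x:(x,x')\in\mathbb L\text{ for some }x'\in I\}$. Then, for every compact $K\subset\R$ with $|K|<2\pi|I|/\operatorname{covol}\mathbb L$,
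\begin{equation}\label{mm}
\|h\|_{L^2}^2\le C(K)\sum_{x\in X}|h(x)|^2\qquad\text{for all }h\in L^2(\R)\text{ with }\operatorname{supp}\hat h\subset K.
\end{equation}

Extend \eqref{qc} to all $k\in\Z$. It is the set $X$ for $I=[0,1)$ and
\[
\mathbb L=\Big\{\Big(Tk+\frac Tq(k\sqrt2-l),\ k\sqrt2-l\Big):k,l\in\Z\Big\}.
\]
This lattice has covolume $T$. The conditions on the projections hold because $\sqrt2$ and $q+\sqrt2$ are irrational. So \eqref{mm} holds whenever $|K|<2\pi/T$, for $X$ and also for $-X$. It is invariant under translation. For $h\in\mathcal S$, it passes to every limit $\Gamma$ of either set by dominated convergence.

Suppose that $s_k=-t_{-k}$ is not observing, and take $a,\Gamma,G$ from Proposition \ref{ghost}. Since $\Sigma_a$ is compact and $|\Sigma_a|<2\pi/T$, the set $K=((-\Sigma_a)\cup\{0\})+[-\delta,\delta]$ has measure less than $2\pi/T$ for small $\delta>0$. Choose a vector $v$ and $\phi\in\mathcal S$ with $\spec\phi\subset[-\delta,\delta]$ such that $h=\phi\,\langle G,v\rangle$ is not zero. Then $h\in\mathcal S$ has spectrum in $K$ and vanishes on $\Gamma$. This contradicts \eqref{mm} for $\Gamma$. So $(s_k)$ is observing, and Lemma \ref{lq} applies.\qed

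\section{Applications}

\subsection{Stabilization from sampled outputs}

\begin{theorem}\label{thD}
Let $\mathcal C$ be a bounded operator from $Y$ to a Hilbert space. Suppose that both $(A,B)$ and $(A^*,\mathcal C^*)$ satisfy the assumptions of Theorem \ref{thA}, or that both satisfy those of Theorem \ref{thC}, for a given $T$. Then, for a schedule as in that theorem, the system \eqref{sys} is exponentially stabilized by a linear controller that reads only the values $\mathcal Cy(t_k)$ and holds $u$ constant on each $[t_k,t_{k+1})$.
\end{theorem}
\begin{proof}
The proofs of both theorems use only properties of $G$ that also hold in the pointwise case of Proposition \ref{ghost}. They therefore show that $(t_k)_{k\in\Z}$ is pointwise observing for $(A^*,\mathcal C^*)$. In the setting of Theorem \ref{thA}, we take $p$ and then $n$ large enough for both pairs.

Put $\mathcal O_kx=(\mathcal CS(t_j-t_k)x)_{k\le j<k+N}$. By \eqref{do} and Douglas' lemma,
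\[
S(t_{k+N}-t_k)=L_k\mathcal O_k+X_k,\qquad\sup_k\|L_k\|<\infty,\quad\|X_k\|\le2^{-1/2}.
\]
Let $\hat y$ solve a copy of \eqref{sys} with the same input, and put $e=y-\hat y$. For $k\in N\N$, add $L_k(\mathcal Ce(t_j))_{k\le j<k+N}$ to $\hat y$ at time $t_{k+N}$. Then $e(t_{k+N})=X_ke(t_k)$, so $e$ decays exponentially. With the gains of Lemma \ref{lq}, set $u=F_k\hat y(t_k)=F_ky(t_k)-F_ke(t_k)$ on $[t_k,t_{k+1})$. Now $y$ solves a uniformly exponentially stable equation with an exponentially decaying input. Hence $(y,\hat y)$ decays exponentially.
\end{proof}

\subsection{Examples}

\noindent\textbf{Example 1.} \emph{(Matrices and parabolic systems.)} Let $A$ be a matrix, or the generator of an analytic semigroup with compact resolvent. Then (H) holds and $W=0$. For any $T$, however large, the single schedule \eqref{qc} preserves the stabilizability of all these systems. This includes the harmonic oscillator at $T\in\pi\N$, $T>0$, where equally spaced sampling fails \cite[Example 1]{LWY}.

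\medskip\noindent\textbf{Example 2.} \emph{(A continuum of oscillators.)} On $Y=L^2((1,2);\mathbb C^2)$, with $U=L^2(1,2)$, consider
\[
\partial_ty(x,t)=x\begin{pmatrix}1&1\\-1&1\end{pmatrix}y(x,t)+\begin{pmatrix}0\\1\end{pmatrix}u(x,t).
\]
The Gramians of the fibres are uniformly positive, so the system is exactly controllable. For each $T\ge\pi/2$ there is an $x_0\in[1,2]$ with $x_0T\in\pi\Z$. On that fibre, $S(T)=\pm e^{x_0T}I$ and the input is scalar, so some adjoint direction is invisible at all steps. Data concentrated near $x_0$ then violate the criterion of \cite[Theorem 1.6]{LWY}. Thus every constant period $T\ge\pi/2$ fails.

On the other hand, $\sigma(A)=\{x(1\pm i):1\le x\le2\}$, so $W=0$. The schedule \eqref{qc} works for every $T$.

\medskip\noindent\textbf{Example 3.} \emph{(Convection and diffusion.)} Let $c,\mu>0$ and consider, on $L^2(\R^n)$,
\[
\partial_ty=\Delta y-c\,\partial_{x_1}y+\mu y+Bu.
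\]
The generator is normal and satisfies (H). Its spectrum is $\{\mu-|\eta|^2-ic\eta_1:\eta\in\R^n\}$. For $n=1$, each $\Sigma_a$ has at most two points. So $T^*(A,B)=+\infty$ whenever the system is stabilizable. For $n\ge2$, we have $\Sigma_a=[-c\sqrt{\mu-a},c\sqrt{\mu-a}]$ for $0\le a\le\mu$, and Corollary \ref{cor} gives
\[
\inf_BT^*(A,B)=\frac{2\pi}{c\sqrt\mu}.
\]

\medskip\noindent\textbf{Example 4.} \emph{(Schr\"odinger equation on a lattice.)} For a mesh size $h>0$, consider on $\ell^2(\Z)$
\[
iy_j'+h^{-2}(y_{j+1}-2y_j+y_{j-1})=(Bu)_j.
\]
The generator is bounded and skew-adjoint, with $\Sigma_0=[-4h^{-2},0]$. Corollary \ref{cor} gives $\inf_BT^*(A,B)=\pi h^2$. The limiting equation on $\R$ violates (H). By Proposition \ref{nec}, the failure found for it in \cite[Example 3]{LWY} persists for every schedule and every admissible $B$.

\end{document}
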